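# Active Learning with Safety Constraints Reduces to Constrained Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to find the best decision satisfying unknown linear safety constraints when there are too many decisions to list. We give an algorithm that accesses the decisions only through polynomially many calls to an approximate solver for the problem with known parameters. On every instance, its expected sample complexity matches that of the best fixed experiment chosen with knowledge of the instance, up to an additive dimension term and polylogarithmic factors. These factors do not depend on the number of decisions. This yields polynomial-time algorithms for safe path and knapsack selection, and an oracle-efficient algorithm for active classification with false discovery control. The main step is to show that a stationary point of a certain design objective excludes every decision that some cheap experiment would exclude.

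## 1 Introduction

Many decisions are chosen from an enormous set and must meet requirements that can only be checked by experiment. A carrier may want the fastest route with an acceptable risk of damage, when the delay and risk of each road are unknown. A screening program may want the most accurate classifier with a small false discovery rate (FDR), when labels are costly. Often a solver could answer the question if the parameters were known. We ask whether that solver is also enough to decide what to measure.

Camilleri et al. (2022) formulated this task as safe best-arm identification in linear bandits. Their algorithm BESIDE has an instance-dependent guarantee, but its designs maximize over all arms and its analysis takes a union bound over them. For large classes they turn to a heuristic that repeatedly solves the constrained problem on perturbed data. The heuristic performs well and has no guarantee.

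The difficulty is that an arm can be dismissed in two ways, as unsafe or as suboptimal, and these need different measurements. The best experiment implicitly makes this choice for exponentially many arms. We show that perturbing and re-solving suffices to compete with that experiment, without ever learning its choices.

### 1.1 Safe Linear Bandits with an Optimization Oracle

Let $\mathcal X,\mathcal Z$ be finite subsets of the unit ball of $\mathbb R^d$, with $\mathcal X$ spanning. Measuring $x\in\mathcal X$ returns $\theta^\top x,\mu_1^\top x,\dots,\mu_m^\top x$, each with independent, centered, 1-subGaussian noise. For a known threshold $\gamma$, the *violation* of an arm $z\in\mathcal Z$ is
$$V(z)=\max_i\mu_i^\top z-\gamma,$$
and $z$ is *safe* if $V(z)\le0$. We assume that $|\theta^\top z|,|\mu_i^\top z|,|\gamma|\le1$ and that a safe arm exists. Let $z_*$ be a safe arm of largest reward $\theta^\top z$.

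An arm $y$ is *$\epsilon$-good* if $V(y)\le\epsilon$ and $\theta^\top(z_*-y)\le\epsilon$. A learner is *$(\epsilon,\delta)$-PAC* if, with probability at least $1-\delta$, it does not return any other arm. Measurements need not be safe.

The learner knows $\mathcal X$ but accesses $\mathcal Z$ only as follows.

**Definition 1 (Oracle).** Given vectors $v_0,\dots,v_m$, a threshold $c$ and an accuracy $\alpha>0$, the oracle returns $z\in\mathcal Z$ with
$$\max_{i\ge1}v_i^\top z\le c+\alpha,\qquad v_0^\top z\ge\max\{v_0^\top z':z'\in\mathcal Z,\ \max_{i\ge1}v_i^\top z'\le c\}-\alpha .$$
It may return nothing if the last set is empty.

Such an oracle is essentially necessary, since a learner run on simulated data approximately solves any feasible offline instance.

**Notation.** A *design* is an invertible matrix $A=\sum_xn_xxx^\top$ with given weights $n_x\ge0$. Its *size* is $|A|=\sum_xn_x$. The uniform design of size one is $A_0$. We write $\xi\sim A$ for $\xi\sim\mathcal N(0,A^{-1})$, and vectors listed together are independent. Also $\|v\|_A^2=v^\top Av$ and $r_+=\max(r,0)$. Constants in $O(\cdot)$ and $\lesssim$ are universal. Running time counts arithmetic operations, Gaussian draws and oracle calls.

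The learner knows a conditioning parameter $R\ge1$ such that $\|z\|_{A_0^{-1}}\le R$ on $\mathcal Z$, and distinct points of $\mathcal Z\cup\{0\}$ are at least $1/R$ apart. If $0\in\mathcal Z$, we assume $\gamma\ge0$. For the standard basis and $\mathcal Z\subseteq d^{-1/2}\{0,1\}^d$, one can take $R=\sqrt d$.

Our benchmark is the smallest experiment under whose noise some fixed answer remains correct.

**Definition 2 (Certificate).** A design $A$ *certifies $y\in\mathcal Z$ at level $\delta$* if, for $\xi,\xi'\sim A$, each of the following events has probability at most $\delta$:
$$V(y)-y^\top\xi'>\epsilon/2,\tag{1}$$
$$\exists z\in\mathcal Z:\quad V(z)-z^\top\xi'\le0\ \text{ and }\ (z-y)^\top(\theta+\xi)>\epsilon/2.\tag{2}$$
Let $N(\epsilon,\delta)$ be the infimum of $|A|$ over all such pairs $(A,y)$.

## 2 Oracle-Efficient Safe Best-Arm Identification

### 2.1 Algorithm Definition

The algorithm, SPADE (Safe Perturbed Adaptive Design), doubles a budget $B$. For a large universal constant $L_0$, set
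$$L=L_0+\log\big(dmRB\log\tfrac1\delta\big),\qquad k=\lceil mBL^4/\delta\rceil,\qquad \rho=L^{-3},$$
$$\nu=\frac1{4RBL^2},\qquad \eta=\frac{\nu}{100},\qquad\bar\epsilon=\max(\epsilon,4\nu).$$

The subroutine PROBE$(y,b,t)$ looks for an arm that improves on $y$ by $b$ and has violation below $t$. It returns either an arm or a design showing that none exists.

> **Algorithm 1: SPADE**
>
> For $B=1,2,4,\dots$, and for each $\beta\in\{1,\frac12,\frac14,\dots\}$ with $\beta\ge\bar\epsilon/8$, put $t=\bar\epsilon-\beta$ and run three phases.
>
> 1. **Search.** Set $y\leftarrow$ PROBE$(0,-2,t)$ and $s\leftarrow2$. While $s\ge\bar\epsilon/20$: call PROBE$(y,s/2,t)$, replace $y$ if it returns an arm, and set $s\leftarrow0.6s$.
> 2. **Design.** Set $A\leftarrow$ PROBE$(y,3\bar\epsilon/4,\nu)$.
> 3. **Test.** Return $y$ if TEST$(y,A)$ accepts.
>
> Skip to the next $\beta$ if a call aborts, if the first call gives no arm, or if Phase 2 gives no design.

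**The design objective.** For $U=(u_1,\dots,u_k)$, let $[v,U]=\max_jv^\top u_j$. We write $U\sim A$ when $u_1,\dots,u_k\sim A$. The perturbed improvement and perturbed safety margin of an arm are
$$f_z(U)=\theta^\top(z-y)-b+[z-y,U],\qquad g_z(U')=t-V(z)+[z,U'].$$
Define
$$\psi(U,U')=\max_{z\in\mathcal Z}f_z(U)_+\,g_z(U')_+,\qquad\Psi(A)^2=\mathbb E_{U,U'\sim A}\,\psi(U,U')^2 .$$
An arm stops contributing when either factor vanishes, so the objective does not commit to a reason for dismissing it.

Hats denote the same quantities with estimated parameters. ESTIMATE$(A)$ is least squares on $O(|A|/\rho^2+d)$ fresh measurements (Lemma A.1). For a universal constant $C_0$, put
$$H_\ell=2^{-\ell}C_0R^2(d+\log k),\qquad H_*=\eta^2/L.$$

> **Algorithm 2: PROBE$(y,b,t)$**
>
> For $\ell=0,1,\dots$:
>
> 1. If $H_\ell\le H_*$, return the design $A_\ell$.
> 2. Run ESTIMATE$(A_\ell)$ and set $A\leftarrow(1-\rho)^{-2}A_\ell$.
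> 3. While $\hat\Psi(A)>H_\ell/4$:
>    - If adding $\sigma xx^\top$ to $A$ lowers $\hat\Psi^2$ by at least $\sigma H_\ell^2/(BL^2)$ for some $x\in\mathcal X$, add it. Abort if the weight added in this round exceeds $3BL^2$.
>    - Otherwise *stall*: draw $(U,U')$ from its law under $A$ reweighted by $\hat\psi^2$, and return the maximizing arm.
> 4. Set $A_{\ell+1}=(1+\rho)^2A$.

The step size $\sigma$ is inverse polynomial. Appendix B.2 specifies the Monte Carlo evaluation and approximate maximization in step 3, and the analysis includes their errors.

**The test.** TEST$(y,A)$ has two parts.

1. Run ESTIMATE$(A)$ and draw $U,U'\sim4A$. For every $j,j'$, ask the oracle at accuracy $\nu/4$ to maximize $z^\top(\hat\theta+u_j)$ subject to $\hat V(z)-z^\top u'_{j'}\le\nu/2$. Reject if an answer has $(z-y)^\top(\hat\theta+u_j)\ge7\bar\epsilon/8$.
2. Minimize $\sum_x|c_x|$ subject to $\sum_xc_xx=y$. Form $A_y$ by adding to $A_0$ a total weight $B$, proportional to $|c_x|$ (nothing if $y=0$). Run ESTIMATE$(A_y)$, and accept if $\hat V(y)+\|y\|_{A_y^{-1}}\sqrt{\log k}\le\bar\epsilon$.

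By Elfving's theorem (1952), no design of size at most $B$ gives $y$ a smaller variance than $A_y$ does.

### 2.2 Main Result

**Theorem 1.** *For all $\epsilon\in[0,1]$ and $\delta\in(0,0.01]$, SPADE is $(\epsilon,\delta)$-PAC. If $N=N(\epsilon,\delta)$ is finite, its number of measurements $\tau$ satisfies*
$$\mathbb E\tau\ \lesssim\ (N+d)\,\log^{13}\!\Big(dmR\,(N+2)\log\frac1\delta\Big).$$
*Its expected running time is polynomial in $d,|\mathcal X|,m,R,N$ and $1/\delta$.*

The number of arms and the gaps enter only through $N$.

**Corollary 1.** *Fix $m$ and let $\mathcal X$ be the standard basis. Let $\mathcal Z$ consist of the scaled indicators of the source–sink paths of a directed acyclic graph, or of all subsets of $[d]$. For parameters of norm at most one, the guarantee of Theorem 1 holds with no oracle.*

Indeed, round the constraint weights to multiples of $\alpha/(2d)$ and run dynamic programming over the $m$ rounded totals. This implements Definition 1 in time polynomial in $d$, $1/\alpha$ and the magnitude of the query.

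### 2.3 Optimality of SPADE

Let $\Delta_*(z)=\theta^\top(z_*-z)$. With division by zero read as $\infty$, define
$$T^*=\inf_{|A|=1}\max\left\{\frac{\|z_*\|^2_{A^{-1}}}{V(z_*)^2},\ \max_{z\ne z_*}\min\left(\frac{\|z\|^2_{A^{-1}}}{V(z)_+^2},\frac{\|z-z_*\|^2_{A^{-1}}}{\Delta_*(z)_+^2}\right)\right\},$$
$$S=\inf_{|A|=1}\max_z\frac{\|z\|^2_{A^{-1}}}{(|V(z)|+\Delta_*(z)_++\epsilon)^2}+\inf_{|A|=1}\max_z\frac{\|z-z_*\|^2_{A^{-1}}}{(V(z)_++\Delta_*(z)_++\epsilon)^2}.$$

For $m=1$ and Gaussian noise, Camilleri et al. (2022) prove that exact identification needs $T^*\log\frac1{2.4\delta}$ measurements in expectation. Their upper bound for BESIDE is at least of order $S\log(|\mathcal Z|/\delta)$.

**Proposition 1.**

1. *For $m=1$ and standard Gaussian noise, $N(0,\delta)$ is at most the size of any fixed design under which least squares, followed by exact constrained optimization, returns $z_*$ with probability at least $1-\delta$.*
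2. *$N(\epsilon,\delta)\le N(0,\delta)\le2T^*\log(|\mathcal Z|/\delta)$.*
3. *For $\epsilon>0$, $N(\epsilon,\delta)\lesssim S\log(|\mathcal Z|/\delta)$.*

Thus SPADE matches BESIDE's bound up to the additive $d$ and the logarithmic factor of Theorem 1. For $m=1$ it also matches the lower bound, apart from these and a $\log|\mathcal Z|$ term. That term is sometimes necessary even without constraints (Chen et al., 2017). The next two examples show that the gains can be polynomial.

**Example 1 (Choosing how to dismiss an arm).** Let $\mathcal X=\{e_1,e_2\}$, $\mathcal Z=\{e_1,4\epsilon e_2\}$, $\theta=(0,\frac12)$, $\mu=(-\frac12,\frac12)$ and $\gamma=0$, with $\epsilon$ small. Then $T^*\le8$ and $R=O(1/\epsilon)$, while $S\ge1/(9\epsilon^2)$. For fixed $\delta$, SPADE needs only $\mathrm{polylog}(1/\epsilon)$ measurements. So BESIDE's bound is not nearly instance-optimal, contrary to its authors' conjecture.

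**Example 2 (Avoiding the union bound).** Take the standard basis, $\mathcal Z=d^{-1/2}\{0,1\}^d$, $\theta=d^{-1/2}\mathbf 1$, $\mu=0$ and $\gamma=1$. Learning the sign of each coordinate gives $N\lesssim d^2\log(d/\delta)$. Single-coordinate changes give $T^*\ge d^2$, so $T^*\log|\mathcal Z|\gtrsim d^3$.

### 2.4 The Role of Stationary Designs

Theorem 1 rests on the fact that PROBE imitates every design within its budget. Say that $z$ *wins* at $(\xi,\xi')$ if
$$(z-y)^\top(\theta+\xi)>b\qquad\text{and}\qquad V(z)-z^\top\xi'<t.$$
Put $\pi=(H_*/(kLH_0))^4$, so that $\log\frac1\pi\lesssim L+\log\frac1\delta$.

**Theorem 2.** *Let $y\in\mathcal Z\cup\{0\}$ and $|b|,|t|\le2$. Fix any design $A^\circ$ with $|A^\circ|\le B$ and any $W\subseteq\mathcal Z$ such that*
$$\mathbb P_{\xi,\xi'\sim A^\circ}(\text{some arm of }W\text{ wins})\le\pi .$$
*With probability $1-O(L^{-2})$, PROBE$(y,b,t)$ returns either an arm outside $W$ or a design $A$ with $\Psi(A)\le H_*$.*

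*On every run it uses $O(BL^{10}+dL)$ measurements, designs of size $O(BL^3)$, and time polynomial in $d,|\mathcal X|,k,R,B$.*

The algorithm knows neither $A^\circ$ nor $W$, and it never minimizes $\hat\Psi$ globally. At a stall, no single measurement helps much, so to first order neither does $A^\circ$. We show that the sampled maximizer then keeps both of its factors when the perturbation is shrunk all the way to the noise level of $A^\circ$. It is therefore an arm that can win under $A^\circ$.

## 3 Active Classification under an FDR Constraint

Consider a pool of $d$ examples. Querying example $x$ returns a label $Y\sim\mathrm{Bernoulli}(p_x)$, and deterministic labels are allowed. Represent each classifier $h\in\mathcal H\subseteq\{0,1\}^d$ by $z=h/d$. Take $\mathcal X$ to be the standard basis and set
$$\theta_x=2p_x-1,\qquad\mu_x=1-p_x-q,\qquad\gamma=0.$$

Reward is then accuracy up to an additive constant, and safety means FDR at most $q$. An $\epsilon$-good classifier is within $\epsilon$ of the best safe accuracy. Its FDR is at most $q+\epsilon/\mathrm{pos}(h)$, where $\mathrm{pos}(h)$ is the fraction of the pool it labels positive. The oracle is constrained empirical risk minimization with real-valued pseudo-labels.

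An additive $d$ would now mean labeling the whole pool, so we use a different estimator. Let $N'(\epsilon,\delta)$ be defined like $N$, with "$\le0$" in (2) replaced by "$\le\epsilon/4$".

**Theorem 3.** *For $\epsilon\in(0,1]$ and $\delta\in(0,0.01]$, a variant of SPADE is $(\epsilon,\delta)$-PAC, runs in expected time $\mathrm{poly}(d,1/\epsilon,1/\delta)$, and requests in expectation at most*
$$\Big(N'(\epsilon,\delta)+\frac{\log(|\mathcal H|/\delta)}{\epsilon}\Big)\,\mathrm{polylog}\Big(\frac d\epsilon\log\frac1\delta\Big)$$
*labels. Moreover, $N'(\epsilon,\delta)\lesssim S\log(|\mathcal H|/\delta)$.*

## 4 Related Works

**Constrained bandits.** The closest work is Camilleri et al. (2022), from which we take the model and the idea of solving several perturbed constrained problems. Their Appendix E outlines an oracle implementation for mixtures of classifiers. It relies on an identity (their Lemma E.1) that fails when both arguments are the same nontrivial mixture. Later optimality results for constrained identification are asymptotic, including those of Lardy et al. (2025), Bian and Tan (2025), and Das, Azize and Basu (2026). Multiplying improvement by a feasibility term is familiar from constrained Bayesian optimization (Gardner et al., 2014).

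**Best-arm identification in linear bandits.** Without constraints, Fiez et al. (2019) approach the lower bound using a union bound. Katz-Samuels et al. (2020) replace the union bound by a Gaussian width and give an oracle-efficient algorithm for combinatorial bandits. They also introduce the comparison with the best instance-dependent fixed design, which Definition 2 extends. Their gap normalization uses the fact that each arm has only one way to be dismissed. Minimizing over correct answers follows Degenne and Koolen (2019). Separating search from verification follows Karnin (2016) and Chen et al. (2017).

**Active classification.** Jain and Jamieson (2019) study FDR control by elimination. Katz-Samuels et al. (2021) give an oracle-efficient design method without constraints. Camilleri et al. (2023) develop the perturbation heuristic for fairness constraints.

## 5 Conclusion

An approximate offline solver is enough to learn the best safe decision with nearly as few measurements as the best fixed experiment for the instance.

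**Instance optimality.** We do not claim that $N$ is a lower bound for all adaptive learners. Our information-theoretic comparison is for $m=1$ and leaves a $\log|\mathcal Z|$ term.

**Practicality.** The exponents are large and unoptimized, the bounds hold in expectation, and the running time is polynomial in $1/\delta$. A practical algorithm with the same guarantee remains to be found.

## Appendix A: Estimation and Amplification

Throughout the appendices, $L_0$ is chosen after all other constants.

Write $X\le_{cx}Y$ if $\mathbb E\phi(X)\le\mathbb E\phi(Y)$ for all convex $\phi$. This order is preserved by linear maps and by concatenating independent vectors. Centered Gaussians increase in this order with their covariance.

**Lemma A.1.** *ESTIMATE$(A)$ can be implemented in polynomial time with $O(|A|/\rho^2+d)$ measurements, so that the errors $e_0=\hat\theta-\theta$ and $e_i=\hat\mu_i-\mu_i$ are independent and satisfy $\pm e_i/\rho\le_{cx}\mathcal N(0,A^{-1})$. In particular, for fixed $v$ and $i$, with probability at least $1-2k^{-2}$,*
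$$|v^\top e_i|\le2\rho\|v\|_{A^{-1}}\sqrt{\log k}.\tag{3}$$

*Proof.* Batson, Spielman and Srivastava (2012) show that a sum $\Sigma$ of rank-one positive semidefinite matrices in dimension $d+1$ can be reweighted, in polynomial time, to a sum $\Sigma'$ of at most $4(d+1)$ terms with $\Sigma\preceq\Sigma'\preceq9\Sigma$. Apply this to $\sum_xn_x(x,1)(x,1)^\top$. The new weights $n'$ define a design $A'\succeq A$ with $|A'|\le9|A|$. Measure each $x$ exactly $\lceil Cn'_x/\rho^2\rceil$ times and use least squares.

The errors are linear in the noise, so it suffices to dominate one noise variable $w$ by a multiple of a standard Gaussian $G$. For an independent copy $w'$,
$$\mathbb P(|w-w'|>r)\le2e^{-r^2/4}\le C'\,\mathbb P(|2G|>r).$$
Let $I\sim\mathrm{Bernoulli}(1/C')$ be independent. Then $w/C'\le_{cx}I(w-w')\le_{cx}2G$. The first step is Jensen's inequality. The second holds because both sides are symmetric and their absolute values are stochastically ordered. Finally, (3) is a Chernoff bound. ∎

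**Lemma A.2.** *If $A$ certifies $y$ at level $\delta\le0.01$, then $\kappa^2A$ certifies $y$ at level $\delta^{c\kappa^2}$ for all $\kappa\ge\kappa_0$, where $c,\kappa_0>0$ are universal.*

*Proof.* Let $\Phi$ be the normal distribution function. Let $K$ be convex with standard Gaussian measure at least $1-p=\Phi(r)$, where $p\le0.2$. By separation, $K$ contains the open ball of radius $r$. Hence $\kappa K$ contains the open $(\kappa-1)r$-neighborhood of $K$. By Gaussian isoperimetry, its measure is at least $\Phi(\kappa r)\ge1-p^{c'\kappa^2}$. This handles (1).

Let $\mathcal E$ be the set of pairs $(\xi,\xi')$ satisfying (2). Its complement is convex in either argument when the other is fixed. Put $p=\sqrt\delta$, and call $v$ *typical* if $\mathbb P((\xi,v)\in\mathcal E)\le p$. Then $\xi'$ is typical with probability at least $1-p$. For typical $v$, the first paragraph gives $\mathbb P((\xi/\kappa,v)\in\mathcal E)\le p^{c'\kappa^2}$.

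By Markov's inequality, outside a set of $\xi$ of probability $p^{c'\kappa^2-1}$ we have $\mathbb P_{\xi'}((\xi/\kappa,\xi')\in\mathcal E)\le2p$. Applying the first paragraph in the second argument gives
$$\mathbb P\big((\xi,\xi')/\kappa\in\mathcal E\big)\le p^{c'\kappa^2-1}+(2p)^{c'\kappa^2}\le\delta^{c\kappa^2}.\qquad∎$$

## Appendix B: Analysis of PROBE

We prove Theorem 2. There are $O(L)$ rounds. Each adds $O(BL^2)$ weight and rescales the design by $1+O(\rho)$. This gives the stated bounds on size and measurements.

We repeatedly use that $\psi^2$ and $\hat\psi^2$ are convex in each of $U,U'$ separately. Their expectations therefore increase with either covariance.

### B.1 Comparing the True and Estimated Objectives

We maintain the invariant $\Psi(A_\ell)\le H_\ell$. It holds at $\ell=0$ for large $C_0$, because $|z^\top u|\le R\|u\|_{A_0}$.

Fix a round in which it holds, and write $H=H_\ell$. Define
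$$w_z=|(z-y)^\top e_0|/\rho,\qquad w'_z=\max_{i\ge1}|z^\top e_i|/\rho,$$
$$F_z=(f_z(0)+w_z)_+,\qquad G_z=(g_z(0)+w'_z)_+.$$
Since $|\hat f_z-f_z|\le\rho w_z$ and $[v,\cdot]$ is positively homogeneous, for every $U$,
$$\hat f_z(U)\le(1-\rho)f_z\Big(\frac U{1-\rho}\Big)+\rho F_z,\qquad(1+\rho)f_z\Big(\frac U{1+\rho}\Big)\le\hat f_z(U)+\rho F_z.\tag{4}$$
The same inequalities hold for $g$ and $G$.

With the errors fixed and $U,U'\sim A_\ell$, let
$$\Gamma^2=\mathbb E_{U'}\max_z\big(F_z\,g_z(U')_+\big)^2+\mathbb E_U\max_z\big(f_z(U)_+G_z\big)^2+\max_z(F_zG_z)^2 .$$
Pad $(e_0/\rho)$ and $(e_1/\rho,\dots,e_m/\rho)$ with zeros to get $k$-tuples $E,E'$. Then $F_z\le\max_\pm f_z(\pm E)_+$ and $G_z\le\max_\pm g_z(\pm E')_+$. Summing over signs and using Lemma A.1 and independence gives $\mathbb E\Gamma^2\le(2+2+4)H^2$.

Call the round *good* if $\Gamma\le L^2H$ and $\max_i\|e_i\|_{A_0}^2\le d+\log k$. By Markov's inequality, this has probability $1-O(L^{-4})$. In a good round $\rho\Gamma\le H/L$. Also, for large $C_0$,
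$$\mathbb E\hat\psi^4\le H_0^4\quad\text{whenever the perturbation covariances are }\preceq2A_0^{-1}.\tag{5}$$

Now take any $A\succeq(1-\rho)^{-2}A_\ell$ and $U,U'\sim A$. The first inequality in (4) and monotonicity in the covariance give
$$\big\|\max_zF_z\,\hat g_z(U')_+\big\|_{L^2}\le2\Gamma,\qquad\big\|\max_z\hat f_z(U)_+G_z\big\|_{L^2}\le2\Gamma.\tag{6}$$
Multiplying the bounds (4) for $f$ and $g$ and expanding gives
$$\hat\Psi(A)\le H+3\rho\Gamma,\qquad\Psi\big((1+\rho)^2A\big)\le\hat\Psi(A)+5\rho\Gamma.\tag{7}$$
These hold for all such $A$ simultaneously, so $A$ may depend on the data.

### B.2 Implementation with the Oracle

Here "poly" means polynomial in $d,|\mathcal X|,k,R,B$. Given $U,U'$, call the oracle at accuracy $\alpha$ for every $j,j'$ and every $r\in\alpha\mathbb Z\cap[0,1/\alpha]$. Use the objective $\hat\theta+u_j$ and the constraints
$$(\hat\mu_i-u'_{j'})^\top z\le\gamma+t-r.$$
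Among the answers, let $\mathsf z=\mathsf z(U,U')$ maximize the product of
$$\mathsf f=\hat f_{\mathsf z}(U)_+\qquad\text{and}\qquad\mathsf g=\hat g_{\mathsf z}(U')_+.$$
If there is no answer, all quantities attached to $\mathsf z$ are zero.

If $\hat\psi>0$ and the exact maximizer has $\hat g\le1/\alpha$, then some answer loses at most $\alpha$ in the first factor and $2\alpha$ in the second. Markov's inequality and (5) control the event $\max_z\hat g_z>1/\alpha$. In a good round, therefore,
$$0\le\hat\Psi(A)^2-\mathbb E(\mathsf{fg})^2\le\alpha\cdot\mathrm{poly}.\tag{8}$$

We evaluate $\hat\Psi^2$ by averaging $(\mathsf{fg})^2$ over polynomially many draws. Choose $\sigma$ as required in B.3, and then take $\alpha$ to be a small enough inverse polynomial. By (5), (8) and Chebyshev's inequality, with probability $1-O(L^{-2})$ every evaluation in a good round has error at most $\sigma H^2/(4BL^2)$. On this event:

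- Every step lowers $\hat\Psi^2$ by at least $\sigma H^2/(2BL^2)$. By (7) it starts below $1.5H^2$, so the round does not abort.
- If the loop ends normally, then $\hat\Psi(A)\le H/3$. By (7), $\Psi(A_{\ell+1})\le H/2$, which preserves the invariant. In particular, a returned design has $\Psi\le H_*$.
- At a stall, $\hat\Psi(A)^2\ge H^2/20$ and
$$\hat\Psi(A)^2-\hat\Psi(A+\sigma xx^\top)^2\le2\sigma H^2/(BL^2)\quad\text{for all }x.\tag{9}$$

At a stall, let $\mathbb Q$ have density $(\mathsf{fg})^2/\mathbb E(\mathsf{fg})^2$ relative to $U,U'\sim A$. Its normalizer is at least $H^2/40$. We draw pairs, accept each with probability $\min\{1,\alpha(\mathsf{fg})^2\}$, and return $\mathsf z$ from the first accepted pair. We abort if polynomially many trials all fail. By (5), the result is within $O(L^{-2})$ of $\mathbb Q$ in total variation.

It remains to prove that $\mathbb Q(\mathsf z\in W)=O(L^{-2})$.

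### B.3 What a Stall Implies

Change coordinates so that $A=I$. Since $A\succeq A_0$, every measurement now has $\|x\|^2\le|\mathcal X|$.

**Step 1: the derivative toward $A^\circ$ is small.** Let $J(\Sigma,\Sigma')=\mathbb E\hat\psi^2$ when the vectors of $U$ and $U'$ have covariances $\Sigma$ and $\Sigma'$. Take symmetric $P,P'$ of operator norm at most $1/2$.

Differentiating the Gaussian density twice along the segment from $(I,I)$ to $(I+P,I+P')$ multiplies it by a quartic polynomial of $L^2$ norm $O((dk)^2(\|P\|+\|P'\|)^2)$. By Cauchy–Schwarz and (5),
$$\big|J(I+P,I+P')-J(I,I)-\langle D,P\rangle-\langle D',P'\rangle\big|\le K(\|P\|+\|P'\|)^2,\tag{10}$$
where $D,D'$ are the partial derivatives and $K=O((dkH_0)^2)$. Monotonicity gives $D,D'\succeq0$.

We have $(I+\sigma xx^\top)^{-1}=I-\sigma xx^\top/(1+\sigma\|x\|^2)$. For a small enough inverse polynomial $\sigma$, (9) and (10) therefore give $x^\top(D+D')x\le3H^2/(BL^2)$. Summing with the weights of $A^\circ$,
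$$\langle D,A^\circ\rangle\le3H^2/L^2,\qquad\langle D',A^\circ\rangle\le3H^2/L^2.\tag{11}$$

**Step 2: shrinking the noise barely changes either factor.** Put
$$T=(I+4A^\circ)^{-1/2},\qquad\mathsf f^\circ=\hat f_{\mathsf z}(TU)_+,$$
where $T$ acts on each vector of $U$. The arm $\mathsf z$ is still the one selected at $(U,U')$. Note that $0\preceq I-T\preceq2A^\circ$.

For small $\lambda>0$, let $U_\lambda=U+\lambda(U-TU)$. Its vectors have covariance $I+P$ with $\|P\|\le3\lambda$ and $0\preceq P\preceq6\lambda A^\circ$. By (10) and (11),
$$\mathbb E\hat\psi(U_\lambda,U')^2\le\hat\Psi(A)^2+18\lambda H^2/L^2+9K\lambda^2 .$$

On the other hand, $U=(U_\lambda+\lambda TU)/(1+\lambda)$. Convexity gives $\hat f_{\mathsf z}(U_\lambda)_+\ge\mathsf f+\lambda(\mathsf f-\mathsf f^\circ)$, and hence
$$\hat\psi(U_\lambda,U')^2\ge(\mathsf{fg})^2+2\lambda\,\mathsf g^2\mathsf f(\mathsf f-\mathsf f^\circ).$$
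Take $\lambda$, and then $\alpha$, to be small inverse polynomials. The last two displays and (8) give
$$\mathbb E\,\mathsf g^2\mathsf f(\mathsf f-\mathsf f^\circ)\le10H^2/L^2.$$

Monotonicity also gives $\mathbb E(\mathsf f^\circ\mathsf g)^2\le\mathbb E\hat\psi(TU,U')^2\le\hat\Psi(A)^2$. Therefore
$$\mathbb E\,\mathsf g^2(\mathsf f-\mathsf f^\circ)^2=2\,\mathbb E\,\mathsf g^2\mathsf f(\mathsf f-\mathsf f^\circ)+\mathbb E(\mathsf f^\circ\mathsf g)^2-\mathbb E(\mathsf{fg})^2\le21H^2/L^2 .$$
It follows that $\mathbb Q(\mathsf f^\circ\le\mathsf f/2)=O(L^{-2})$.

**Step 3: passing to the true parameters.** By (6),
$$\mathbb Q(\rho F_{\mathsf z}\ge\mathsf f/2)\le\frac{4\rho^2\,\mathbb E(F_{\mathsf z}\mathsf g)^2}{H^2/40}=O(L^{-2}).$$
Outside these two events, $\hat f_{\mathsf z}(TU)>\rho F_{\mathsf z}$. Then (4) gives $f_{\mathsf z}(TU/(1-\rho))>0$. Exchanging the roles of the factors gives $g_{\mathsf z}(TU'/(1-\rho))>0$, again outside an event of $\mathbb Q$-probability $O(L^{-2})$.

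Let $\mathcal E$ be the event that some $z\in W$ satisfies both of these inequalities. On $\mathcal E$, that arm wins at one of the $k^2$ pairs $(Tu_j,Tu'_{j'})/(1-\rho)$. Under the original Gaussian law, these vectors have covariance $(1-\rho)^{-2}T^2\preceq(A^\circ)^{-1}$. Adding independent Gaussian noise to reach covariance $(A^\circ)^{-1}$ preserves a win with probability at least $1/4$. Thus $\mathbb P(\mathcal E)\le4k^2\pi$.

By Cauchy–Schwarz, (5) and $H>H_*$,
$$\mathbb Q(\mathcal E)\le40\,(H_0/H)^2\sqrt{4k^2\pi}=O(L^{-2}).$$
This proves Theorem 2. ∎

## Appendix C: Correctness and Sample Complexity

### C.1 Correctness

Condition on the input $(y,A)$ of a test. The maximum of $k$ standard Gaussians exceeds $\sqrt{\log k}$ except with probability $1/k$. Together with (3), this shows that, except with probability $O(1/k)$,
$$\hat V(z_*)-[z_*,U']\le0,$$
$$\hat\theta^\top(z_*-y)+[z_*-y,U]\ge\theta^\top(z_*-y)+\|z_*-y\|_{A^{-1}},$$
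and (3) holds for $y$ in the second part of the test. Acceptance then implies
$$\theta^\top(z_*-y)\le\bar\epsilon-\|z_*-y\|_{A^{-1}},\qquad V(y)\le\bar\epsilon-\|y\|_{A_y^{-1}}.\tag{12}$$

If $\bar\epsilon=\epsilon$, then $y$ is $\epsilon$-good. Otherwise $\bar\epsilon=1/(RBL^2)$. Both designs have size $O(BL^3)$, so each nonzero norm in (12) is $\gtrsim1/(R\sqrt{BL^3})$ and exceeds $\bar\epsilon$. Hence $y$ is safe, the case $y=0$ being safe by assumption. If $y\ne z_*$, it would have strictly larger reward than $z_*$, which is impossible. So $y=z_*$.

Each budget uses $O(L)$ tests, so the total error probability is $\sum_BO(L/k)\le\delta$.

### C.2 The Structure of a Certificate

In C.2 and C.3, write $\epsilon$ for $\bar\epsilon$. Increasing the tolerance preserves certificates.

Put $\pi_0=\pi/120$ and $M=10^4$. Suppose $B\ge CL(N+1)$ for a large constant $C$. By Lemma A.2, some design $A^{\rm c}$ certifies an arm $y_\circ$ at level $\pi_0^3$, and $A^\circ=M^2A^{\rm c}$ has size at most $B$.

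Let $\chi$ be the upper $\pi_0$-quantile of the standard Gaussian, so that $\chi\ge\sqrt{\log k}$. For $\xi,\xi'\sim A^{\rm c}$, define
$$\Delta(z)=\theta^\top(y_\circ-z),\qquad|v|_\circ=\chi\|v\|_{(A^{\rm c})^{-1}},\qquad|v|_\xi=\max\{|v|_\circ,|v^\top\xi|,|v^\top\xi'|\}.$$
For fixed $v$, we have $|v|_\xi=|v|_\circ$ except with probability $4\pi_0$. Put $\omega=\epsilon-V(y_\circ)\le3$. Condition (1) gives $\omega\ge\epsilon/2+|y_\circ|_\circ$.

**Lemma C.1.** *With probability at least $1-108\pi_0$, every $z\in\mathcal Z$ satisfies*
$$\text{(a) }\ |z|_\xi<3V(z)\qquad\text{or}\qquad\text{(b) }\ |z-y_\circ|_\xi\le3\big(\Delta(z)+\epsilon/2\big).$$

*Proof.* A failure means that some $z$ has $p_1(z)\ge3V(z)$ and $p_2(z-y_\circ)>3(\Delta(z)+\epsilon/2)$, where $p_1,p_2$ are among the three seminorms in the maximum. We bound each of the nine cases by $12\pi_0$.

By (2) and sign symmetry, for $\zeta,\zeta'\sim A^{\rm c}$,
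$$\mathbb P\big(\exists z:\ |z^\top\zeta'|\ge V(z),\ |(z-y_\circ)^\top\zeta|>\Delta(z)+\epsilon/2\big)\le4\pi_0^3.\tag{13}$$
This covers the two cases using both $\xi$ and $\xi'$.

If $|\cdot|_\circ$ occurs, first select a witness $z$, and then replace each occurrence by a fresh Gaussian. Since $|v^\top\zeta|\ge|v|_\circ$ with probability at least $\pi_0$, such a case has probability at most $4\pi_0^3/\pi_0^2$.

Finally, suppose both seminorms use the same vector, say $\xi$. Select a witness, draw a fresh $\zeta$, and form the independent pair $(\xi\pm\zeta)/\sqrt2$. For any real $r$ and centered Gaussian $G$, symmetry and unimodality give $\mathbb P(|r+G|<|r|/2)\le1/3$. So with conditional probability at least $1/3$, both absolute inner products retain a third of their size, and the event in (13) occurs. This case has probability at most $12\pi_0^3$. ∎

### C.3 A Sufficient Budget Succeeds

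Consider the value $\beta\in(\omega/4,\omega/2]$, which lies on the algorithm's grid, and let $t=\epsilon-\beta$.

For each call to PROBE, condition on the past, so that its reference $y$ is fixed. With probability at least $1-\pi$, Lemma C.1 holds and the two norms agree on $y_\circ$ and on $y-y_\circ$. On this event we determine which arms can win at $(\xi,\xi')/M\sim A^\circ$. Theorem 2 then applies, with $W$ the set of all other arms.

**Phase 1: winners are admissible.** A winner has $V(z)<t+|z|_\xi/M$. In case (a), this forces $0<V(z)<2t$. Then $\beta<\epsilon$, so $\omega<4\epsilon$, and
$$|z-y_\circ|_\xi\le6\epsilon+\omega\le10\epsilon.$$
In both cases, therefore, $|z-y_\circ|_\xi\le3\Delta(z)_++10\epsilon$. So every winner is *admissible*, meaning that
$$|z-y_\circ|_\circ\le3\Delta(z)_++10\epsilon,\qquad V(z)\le t+\frac{\omega+3\Delta(z)_++10\epsilon}M .$$
Admissibility does not depend on $\xi,\xi'$.

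**Phase 1: the search contracts.** We have $t-V(y_\circ)\ge\epsilon/4\ge2\eta$. If also $\Delta(y)-b\ge2\eta$, then $y_\circ$ makes $\psi\ge\eta^2$ with probability at least $1/4$ under every design. In that case no design has $\Psi\le H_*$. In particular, the first call returns an admissible arm, and this arm has $\Delta\le2$.

Suppose now that $y$ is admissible, $\Delta(y)\le s$ and $s\ge\epsilon/20$. With $b=s/2$, a winner satisfies
$$\Delta(z)<\frac s2+\frac{|z-y|_\xi}M\le\frac s2+\frac{3\Delta(z)_++403s}M,$$
so $\Delta(z)\le0.6s$. If the call returns a design instead, then $\Delta(y)<s/2+2\eta\le0.6s$.

The search therefore ends with an admissible $y$ having $\Delta(y)\le\epsilon/20$. Since $\epsilon\le2\omega<8\beta$,
$$|y-y_\circ|_\circ\le11\epsilon,\qquad|y|_\circ\le92\beta,\qquad V(y)\le\epsilon-0.99\beta.\tag{14}$$

**Phase 2: there are no winners.** Now $b=3\epsilon/4$ and $t=\nu$. A winner in case (a) would have $0<V(z)<2\nu$ and $|z|_\xi<6\nu$. But $V(z)>0$ implies $z\ne0$, and then $|z|_\xi\ge1/(R\sqrt B)\ge6\nu$.

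In case (b), we have $\Delta(z)+\epsilon/2\ge0$. The perturbed improvement beyond $b$ is at most
$$\frac\epsilon{20}-\Delta(z)-\frac{3\epsilon}4+\frac{3(\Delta(z)+\epsilon/2)+11\epsilon}M<0 .$$
So Theorem 2 applies with $W=\mathcal Z$, and the call returns a design $A$ with $\Psi(A)\le H_*$.

**Phase 3: the test accepts.** Apply B.1 to this design with $H=H_*$. By (7), $\hat\Psi(4A)\le2\eta^2/L$ with probability $1-O(L^{-4})$. Hence $\hat\psi(U,U')<\eta^2$ with probability $1-O(L^{-2})$. A rejecting arm would have $\hat f\ge\epsilon/8$ and $\hat g\ge\nu/4$, so the first part passes.

For the second part, the choice of $A_y$ and (14) give
$$\|y\|_{A_y^{-1}}\sqrt{\log k}\le|y|_\circ/M\le0.01\beta.$$
By (3), this part passes with slack at least $\beta/2$, except with probability $O(1/k)$.

### C.4 Proof of Theorem 1

Correctness is shown in C.1. The argument in C.3 involves $O(L)$ calls. So every budget $B\ge CL(N+1)$ ends the algorithm with conditional probability $1-O(1/L)$.

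A budget uses $O(L^2)$ calls in total, and hence $O(BL^{12}+dL^3)$ measurements and polynomial time. Both bounds grow by at most a universal factor when $B$ doubles. For large $L_0$, the expected costs after the first sufficient budget therefore form a convergent geometric series. That budget is $O(L(N+1))$, and summing over it and the earlier budgets gives the theorem. ∎

## Appendix D: Proof of Proposition 1

**Part 1.** Least squares produces $(\theta+\xi,\mu-\xi')$ with $\xi,\xi'\sim A$. If constrained optimization returns $z_*$, then neither (1) nor (2) occurs for $y=z_*$ and $\epsilon=0$.

**Part 2.** Monotonicity in $\epsilon$ is immediate. Take a design of size one with value $T'$ in the definition of $T^*$, and scale it by $2T'\log(|\mathcal Z|/\delta)$. Let $y=z_*$. For each $z\ne z_*$, one of the two conditions in (2) has probability at most $\delta/|\mathcal Z|$, and so does (1). Take a union bound and let $T'\downarrow T^*$.

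**Part 3.** We prove the stronger bound on $N'$. Write $\Delta_+=\Delta_*(z)_+$. Add the two designs defining $S$, scaled to total size $O(S\log(|\mathcal Z|/\delta))$. With probability at least $1-\delta$, all $z$ satisfy
$$|z^\top\xi'|\le\frac{|V(z)|+\Delta_++\epsilon}{20},\qquad|(z-z_*)^\top\xi|\le\frac{V(z)_++\Delta_++\epsilon}{20}.$$
Let $y$ maximize reward subject to $V(y)\le3\epsilon/8$. Then $\Delta_*(y)\le0$, and (1) does not occur.

If $V(z)>3\epsilon/8+\Delta_+$, then $V(z)-z^\top\xi'>\epsilon/4$. Otherwise $\theta^\top(y-z)\ge\Delta_+$, and
$$(z-y)^\top(\theta+\xi)\le-\Delta_++\frac{2\Delta_++3\epsilon}{20}\le\frac\epsilon2 .\qquad∎$$

## Appendix E: Proof of Theorem 3

Set $m=R=1$, $\bar\epsilon=\epsilon$, $\nu=\epsilon/4$ and $L=L_0+\log(dB\epsilon^{-1}\log\frac1\delta)$. The bound $\|z\|_{A_0^{-1}}\le1$ holds, and separation between arms will not be used. Define the other parameters as before. Polynomials now also depend on $1/\epsilon$. Put
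$$a=\eta/L^2,\qquad\Lambda=\log(|\mathcal H|k).$$

**The estimator.** Given $A$, draw $n=\lceil C(|A|/\rho^2+\Lambda/a)\rceil$ examples independently with probabilities $\frac{n_x}{2|A|}+\frac1{2d}$, and form the inverse propensity estimate. Use separate samples for $\theta$ and $\mu$, and let $e$ denote either error.

The summands estimating a direction $v$ are bounded by $2d\|v\|_\infty$ and have variance at most $2|A|\|v\|^2_{A^{-1}}$. By Bernstein's inequality, $v\mapsto v^\top e$ has mixed subGaussian and subexponential increments in these two norms. In particular, (3) holds with an extra $+a$ whenever $d\|v\|_\infty\le1$.

For a process with such increments in metrics $d_2,d_1$, Dirksen (2015, Theorem 3.5) bounds the supremum of its increments by
$$O\big(\gamma_2(d_2)+\gamma_1(d_1)+\sqrt r\,\mathrm{diam}(d_2)+r\,\mathrm{diam}(d_1)\big)$$
with probability at least $1-e^{-r}$, for $r\ge1$. On a finite set $\mathcal T$, the majorizing measure theorem bounds $\gamma_2$ by the Gaussian width (Talagrand, 2014), and $\gamma_1\lesssim\mathrm{diam}(d_1)\log|\mathcal T|$. Thus, for $\xi\sim A$, with that probability,
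$$\max_{\mathcal T}|v^\top e|\le c\rho\Big(\mathbb E\max_{\mathcal T}|v^\top\xi|+\sqrt r\max_{\mathcal T}\|v\|_{A^{-1}}\Big)+ca\,\frac{\log|\mathcal T|+r}{\Lambda}\max_{\mathcal T}d\|v\|_\infty.\tag{15}$$
The constant $c$ can be made arbitrarily small by increasing $C$.

**Lemma E.1.** *Let $\mathcal V$ be $\mathcal Z$ or $\mathcal Z-y$. There is an event $\mathcal G$ of probability at least $1-1/k$ such that $w(v)=\mathbf 1_{\mathcal G}\,(|v^\top e|-a)_+/\rho$ satisfies, for all thresholds $(c_v)$,*
$$\mathbb P(\exists v\in\mathcal V:w(v)>c_v)\le4\,\mathbb P(\exists v\in\mathcal V:|v^\top\xi|>c_v).$$

*Proof.* Write the probability on the right as $e^{-r}$. We may assume it is at most $1/4$. Then $c_v\ge c_1\sqrt r\|v\|_{A^{-1}}$ for a universal $c_1>0$, and Gaussian concentration gives $\mathbb E\max_{v\ne0}|v^\top\xi|/c_v\lesssim1$.

Let $\mathcal G$ be the event that $|v^\top e|\le c_1\rho\sqrt\Lambda\|v\|_{A^{-1}}+a$ for all $v\in\mathcal V$. It has the required probability by Bernstein's inequality and a union bound.

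If $r\ge\Lambda$, the left side of the claim is zero. If $r<\Lambda$, apply (15) to $\mathcal T=\{v/(\rho c_v+a):v\in\mathcal V\}$. The right side of (15) is then at most one, which proves the claim. ∎

**Changes to PROBE.** In round $\ell$, define the true functions with parameters $(b+2\ell a,\ t-2\ell a)$. Define the estimated functions with $(b+(2\ell+1)a,\ t-(2\ell+1)a)$. Take $w_z,w'_z$ from Lemma E.1.

On the two events $\mathcal G$, the shifts absorb the additive error $a$. So (4) holds, with the next round's function on the left of its second inequality.

By symmetry, the right side of Lemma E.1 is at most $8\,\mathbb P(\exists v:[v,U]>c_v)$. Once one factor in a term of $\Gamma^2$ is fixed, each upper level set of the maximum has the form covered by the lemma. Integrating tails, twice for the last term, gives $\mathbb E\Gamma^2\le(8+8+64)H^2$.

Now call a round good if both events $\mathcal G$ hold and $\Gamma\le L^2H$. This again has probability $1-O(L^{-4})$. Bound (5) holds because $|z^\top\hat\theta|,|z^\top\hat\mu|\le2$. Appendix B uses nothing else about the estimator.

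The total shift is $O(La)\le\eta$, and a winner for shifted parameters is also a winner for $(b,t)$. So Theorem 2 holds with the new measurement count, except that a returned design satisfies $\Psi\le H_*$ for the final shifted parameters.

**Changes to Appendix C.** Add $a$ to the left side of the test's safety check. The first part of the test already has more than $a$ of slack in both feasibility and reward. So, as in C.1, acceptance implies that $y$ is $\epsilon$-good, except with probability $O(1/k)$.

In Phases 1 and 3, every factor used to bound $\psi$ or $\hat\psi$ from below was at least $2\eta$. It remains at least $\eta$ after the shift. The safety check had slack $\beta/2\ge2a$, so it still passes.

For a certificate defining $N'$, the proof of Lemma C.1 applies with $V-\nu$ in place of $V$. It gives the stronger alternative (a): $|z|_\xi<3(V(z)-\nu)$. This contradicts the Phase 2 winning condition $V(z)-\nu<|z|_\xi/M$ directly, and so replaces the use of separation there.

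Each budget now costs $(B+\Lambda/\epsilon)L^{O(1)}$ labels, and C.4 gives the label bound. Finally, the uniform design shows that $S\le2/\epsilon^2$. By Appendix D, $N'\lesssim(d+\log\frac1\delta)/\epsilon^2$, which gives the running time. ∎
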